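# Lifting quadratic knapsack and travelling salesman facets to the quadratic selective travelling salesman polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** The Quadratic Selective Travelling Salesman Problem (QSTSP) asks for a best cycle through at most $b$ of the $n$ nodes of a complete graph, with rewards on pairs of visited nodes. Mak and Thomadsen (2006) proved that five classes of constraints define facets of its polytope. For $4\le b\le n$ we prove general lifting theorems from which four of these five results follow. First, consider an inequality on at most $n-3$ nodes that defines a facet of the cardinality constrained quadratic knapsack polytope with bound $b-1$ and stays valid with bound $b$. We show that it defines a QSTSP facet, with exactly three kinds of exception. Second, we give a facet criterion for inequalities whose edge coefficients form a semimetric on classes of nodes and whose other terms involve $m$ marked nodes. Provided that each class has enough marked and unmarked nodes (two and three suffice), the criterion is sufficient, and for $b\ge m+2$ it is also necessary. It yields new subtour elimination facets. For $h\ge4$, $n\ge5h$ and $b\ge h+2$, it lifts every facet of the $h$-city travelling salesman polytope other than the nonnegativity facets.

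**Keywords** Quadratic selective travelling salesman · Quadratic knapsack · Boolean quadric polytope · Lifting · Facets

## 1. Introduction

In the QSTSP one chooses a cycle through at most $b$ nodes of a complete graph. Each edge of the cycle has a cost, and a reward is collected for each visited node and each pair of visited nodes. The problem occurs in the design of hierarchical ring networks (Stidsen and Thomadsen, 2005). The choice of the node set alone is a cardinality constrained quadratic knapsack problem. We call the two associated polytopes the QSTS polytope and the QK polytope.

Without the cardinality bound, the QK polytope is the Boolean quadric polytope of Padberg (1989), who introduced its clique and cut inequalities and showed that its facets survive the addition of unused nodes. It is affinely equivalent to the cut polytope (De Simone, 1990), for which many facets are known (Deza and Laurent, 1997). Facets under a cardinality bound are studied in Johnson et al. (1993), Mehrotra (1997), Macambira and de Souza (2000) and Sørensen (2004).

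On the routing side, Balas (1995) and Bauer (1997) derive facets of selective routing polytopes from travelling salesman facets. Bauer et al. (2002) and Kaibel and Stephan (2010) treat cycles of restricted length. These polytopes have no variables for pairs of visited nodes. Connections with the Boolean quadric polytope are known for two other problems: generalized network design (Feremans et al., 2011), and the travelling salesman problem with costs on consecutive edges (Fischer and Helmberg, 2013).

We borrow the tight triangular form of an inequality from Naddef and Rinaldi (1993). The idea of replacing a node by a class of copies appears there, in Balas and Fischetti (1993), and in Queyranne and Wang (1993). Describing lifted facets by the vertices of an auxiliary polyhedron is the principle of simultaneous lifting (Zemel, 1978).

The closest work is Mak and Thomadsen (2006), whose Theorems 4.2–4.6 give five classes of facets of the QSTS polytope, each by a separate argument. Three of the classes are QK facets that turn out to be QSTS facets as well, and one is a strengthened subtour elimination constraint. We know of no later extension of these results.

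Our contribution is to pass from individual classes to general lifting theorems. Throughout, $n\ge5$ and $4\le b\le n$.

- Theorem 3.1 concerns QK facets on at most $n-3$ nodes, for the bound $b-1$, that remain valid for the bound $b$. They are QSTS facets with unchanged coefficients, apart from an exact list of exceptions. This contains Theorems 4.4 and 4.5 of Mak and Thomadsen and enlarges the range of the former. For $b\ge5$ it gives $2^{n^2/32-O(n)}$ explicit facets, whereas the five earlier classes have $O(n^22^n)$ members.
- Theorem 3.2 is a sufficient condition that also covers facets depending on the cardinality bound. It implies their Theorem 4.6. For $b\ge5$, it also shows that every QK facet on $n-3$ nodes with bound $b-3$, other than the nonnegativity facets, becomes a QSTS facet after terms in the three remaining nodes are added.
- Theorem 4.1 is a facet criterion for inequalities with edge terms given by a semimetric on classes of nodes. Each class must have at least five nodes, with at least one marked and at least three unmarked. If a class has only one marked node, the constant term must be zero. With $m$ marked nodes, the criterion is exact for $b\ge m+2$. Their Theorem 4.3 is an instance with $m=2$.

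Section 2 sets up the model and two elementary tools. Sections 3 and 4 prove the theorems and their consequences, and Section 5 concludes.

## 2. Integer programming model and the polyhedra

Let $G=(V,E)$ be complete, with $n=|V|\ge5$, and let $4\le b\le n$. We write $E(S)$ for the edges inside $S$, $\delta(S)$ for the edges leaving $S$, and $(K,L)$ for the edges between $K$ and $L$. Sums are abbreviated as $x(F)=\sum_{e\in F}x_e$.

The binary variables $x_e$, $y_i$ and $z_{ij}$ indicate that edge $e$ is used, that node $i$ is visited, and that both $i$ and $j$ are visited. They satisfy

$$x(\delta(i))=2y_i,\qquad y_i+y_j-1\le z_{ij}\le \min\{y_i,y_j\},\qquad y(V)\le b,\tag{1}$$

$$x(\delta(S))\ge2(y_k+y_l-1)\qquad(S\subset V,\ k\in S,\ l\notin S).\tag{2}$$

A *solution* is either empty or a *cycle*, which always means a cycle with between $3$ and $b$ nodes. The QSTS polytope $P_{QS}^{n,b}$ is the convex hull of the solutions. Eliminating $y$ by the degree equations gives an affinely isomorphic polytope, so facet statements hold equally in both forms.

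Fix $W\subseteq V$ and put $m=|W|$. The nodes of $W$ are *marked*, and those of $U=V\setminus W$ are *idle*. A *quadratic on $W$* is a function

$$q(A)=q_0+\sum_{a\in A}q_a+\sum_{e\in E(A)}q_e\qquad(A\subseteq W).$$

We identify it with $q_0+\sum q_ay_a+\sum q_ez_e$, whose value at a solution $C$ is $q(V(C)\cap W)$. A quadratic is determined by its values on the sets of size at most two, and these values can be prescribed freely. It is *linear* if all $q_e$ vanish; a constant term is allowed. A product of two linear functions is a quadratic. We put $\binom t2=t(t-1)/2$ for every integer $t$.

For $m,c\ge2$, the QK polytope $P_{QK}^{m,c}$ is the convex hull of the vectors $(y,z)$ of the sets $A\subseteq W$ with $|A|\le c$. For $c\ge m$ it is the Boolean quadric polytope. A *root* of $q$ is a set $A$ with $q(A)=0$. A nonzero valid inequality $q\ge0$ defines a facet of $P_{QK}^{m,c}$ exactly when every quadratic that vanishes on the roots of size at most $c$ is a multiple of $q$.

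We use the same standard criterion for $P_{QS}^{n,b}$. A valid inequality $\sigma\ge0$ that is strict for some solution defines a facet exactly when every affine function vanishing on the tight solutions agrees on the polytope with a multiple of $\sigma$. Every affine function has the form $\lambda(C)-p(V(C))$, where $\lambda\in\mathbb R^E$ and $p$ is a quadratic on $V$. We therefore study pairs $(\lambda,p)$ such that

$$\lambda(C)=p(V(C))\quad\text{for all tight solutions }C.\tag{3}$$

A *change of potential* by $\varphi\in\mathbb R^V$ replaces $\lambda_{st}$ by $\lambda_{st}-\varphi_s-\varphi_t$ and $p$ by $p-2\sum\varphi_sy_s$. By the degree equations, it leaves $\lambda(C)-p(V(C))$ unchanged. For an idle node $u$, define the linear function

$$D_u(A)=p_u+\sum_{a\in A}p_{ua}\qquad(A\subseteq W).$$

To *insert* $u$ into an edge $st$ is to replace $st$ by $su$ and $ut$.

**Proposition 2.1.** *Suppose that (3) holds for all tight cycles.*

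*(a) If inserting an idle node $u\notin V(C)$ into the edge $st$ of a tight cycle $C$ gives a tight cycle, then*

$$\lambda_{su}+\lambda_{ut}-\lambda_{st}=D_u(V(C)\cap W)+\sum_{v\in V(C)\cap U}p_{uv}.\tag{4}$$

*(b) If distinct idle nodes $u,v\notin V(C)$ can be inserted into two different edges of a tight cycle $C$, separately and together, always giving tight cycles, then $p_{uv}=0$.*

*(c) Let $b=4$ and let $a,a'$ be marked. Suppose that the cycles $aa'v$ and $aua'v$ are tight for all distinct idle $u,v$. Then there is a number $\kappa$ such that subtracting $\kappa\binom{y(V)-3}{2}$ from $p$ makes $p_{uv}=0$ for all distinct idle $u,v$ and preserves (3) for cycles.*

**Proof:** For (a), subtract the equations of the two cycles. For (b), apply (a) to the insertion of $u$ before and after that of $v$.

In (c), equation (4) for the edge $aa'$ shows that $p_{uv}$ does not depend on $v$. By symmetry, all these coefficients equal one number $\kappa$. The quadratic $\binom{y(V)-3}{2}$ has all pair coefficients equal to $1$ and vanishes on sets of size three or four. □

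**Proposition 2.2.** *Let $U'\subseteq U$ with $|U'|\ge3$. Suppose that, for a nonempty collection of pairs $(a,A)$ with $a\in A\subseteq W$,*

$$\lambda_{au}+\lambda_{uv}-\lambda_{av}=D_u(A)\quad\text{for all distinct }u,v\in U'.\tag{5}$$

*After a change of potential supported on $U'$, we have $\lambda=0$ on $E(U')$. Moreover $D_u(A)=0$ and $\lambda_{au}=\lambda_{av}$ for all pairs in the collection and all $u,v\in U'$.*

**Proof:** Changes of potential preserve (5). Adding (5) to the same equation with $u$ and $v$ exchanged gives $2\lambda_{uv}=D_u(A)+D_v(A)$. Take $\varphi_u=D_u(A)/2$ for one set $A$ of the collection. Then $\lambda=0$ on $E(U')$, so $D_u(A)+D_v(A)=0$ for every set of the collection and all $u\ne v$. Since $|U'|\ge3$, each $D_u(A)$ is zero. Now (5) gives $\lambda_{au}=\lambda_{av}$. □

## 3. Polyhedral results for inequalities without edge terms

We first treat quadratics $q$ on $W$, where $2\le m\le n-3$. We prove the transfer theorem and apply it to explicit classes. We then turn to inequalities that involve all nodes.

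**Proposition 3.1.** *Let $2\le m\le n-3$. The inequality $q\ge0$ is valid for $P_{QS}^{n,b}$ if and only if it is valid for $P_{QK}^{m,b}$.*

**Proof:** The sets $V(C)\cap W$ are exactly the subsets of $W$ of size at most $b$, because a set with fewer than three nodes can be padded to a triangle with idle nodes. □

**Theorem 3.1.** *Let $2\le m\le n-3$ and $4\le b\le n$. Suppose that $q\ge0$ defines a facet of $P_{QK}^{m,b-1}$ and is valid for $P_{QK}^{m,b}$. Then it defines a facet of $P_{QS}^{n,b}$ if and only if none of the following holds:*

- *(E1) $q$ is a positive multiple of some $z_e$;*
- *(E2) $b=4$ and $q(\emptyset)>0$;*
- *(E3) $n=5$ and $q$ is a positive multiple of some $y_a-z_{aa'}$.*

**Proof:** The inequality is valid by Proposition 3.1. It is strict for some solution, since $q$ is positive on a set of size at most two.

In each exceptional case we give a function that vanishes on the tight solutions and is not a multiple of $q$ on the polytope.

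- In case (E1), take $x_e$. The edge $e$ can be either an edge or a chord of a 4-cycle.
- In case (E2), take $\binom{y(V)-3}{2}$. It is nonzero only at the empty solution, whereas $q$ is also positive on a triangle of idle nodes.
- In case (E3), let $U=\{u,v,w\}$ and take $(1-y_{a'})(y_u-y_v)$. A tight solution avoiding $a'$ is empty or is the triangle on $U$. The function has opposite signs on the triangles $auw$ and $avw$, where $q$ takes equal values.

Now assume that none of (E1)–(E3) holds. Let $\mathcal R$ be the family of roots of $q$ of size at most $b-1$. We need two facts.

- (R1) Every pair of marked nodes lies in a member of $\mathcal R$.
- (R2) Some $A_0\in\mathcal R$ has $2\le|A_0|\le b-2$.

If a pair $e$ violated (R1), then $z_e$ would vanish on $\mathcal R$, giving (E1).

Suppose that (R2) fails. Then $m\ge3$ by (R1), and all members of $\mathcal R$ have size $0$, $1$ or $b-1$. If $\{a\}\notin\mathcal R$, then $y_a(b-1-y(W))$ vanishes on $\mathcal R$ and is a nonzero multiple of $q$. Every pair in $W\setminus\{a\}$ is then a root, a contradiction. So all singletons are roots. If $\emptyset\notin\mathcal R$, then $(y(W)-1)(b-1-y(W))$ vanishes on $\mathcal R$. But it is negative on $\emptyset$ and positive on pairs, so it is not a multiple of $q$. Hence $\emptyset\in\mathcal R$, and $q=\sum q_ez_e$ with every $q_e>0$. This contradicts (R1), and (R2) is proved.

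Let $(\lambda,p)$ satisfy (3). Every cycle whose marked nodes form a member of $\mathcal R$ is tight.

*Step 1: removing the coefficients $p_{uv}$.* Let $u,v$ be distinct idle nodes. If $b\ge5$, take a cycle on $A_0$, adding a third idle node if $|A_0|=2$. It has at most $b-2$ nodes, so Proposition 2.1(b) gives $p_{uv}=0$.

If $b=4$, then $A_0$ is a pair, and we modify $p$ as in Proposition 2.1(c). The empty solution will not be used until the last paragraph of the proof.

*Step 2: the values of $D_u$ on roots.* Let $A\in\mathcal R$ with $2\le|A|\le b-2$, and let $a\in A$. Inserting $u$ into the edge $av$ of a cycle on $A\cup\{v\}$ gives (5). By (R2) we may apply Proposition 2.2 with $U'=U$. Thus we may assume that $\lambda=0$ on $E(U)$, and that $\lambda_{au}$ is independent of $u$ for $a\in A_0$.

If $\{a\}\in\mathcal R$, insert $u$ into the edge $vw$ of a triangle $avw$ with $v,w$ idle. This gives $D_u(\{a\})=0$. Together with Proposition 2.2, we have

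$$D_u(A)=0\quad\text{for all }A\in\mathcal R\text{ with }1\le|A|\le b-2.\tag{6}$$

Fix $u$, and put $\mu_{aa'}=\lambda_{au}+\lambda_{a'u}-\lambda_{aa'}$ for distinct marked nodes $a,a'$. If $a,a'\in A\in\mathcal R$, insert $u$ into the edge $aa'$ of a cycle on $A$. When $|A|=2$, use a cycle on $A\cup\{v\}$ for another idle node $v$. This gives

$$\mu_{aa'}=D_u(A)\quad\text{whenever }a,a'\in A\in\mathcal R.\tag{7}$$

*Step 3: $D_u$ is identically zero.* For $a\in W$, consider the quadratic

$$\psi_a=\sum_{a'\in W\setminus\{a\}}\mu_{aa'}z_{aa'}-(b-2)\,y_aD_u .$$

It vanishes on all sets avoiding $a$. If $a\in A\in\mathcal R$, then (7) gives $\psi_a(A)=(|A|-b+1)D_u(A)$. This is zero, either because $|A|=b-1$ or by (6). So $\psi_a$ vanishes on $\mathcal R$ and is a multiple of $q$.

Call $a$ a *factor* if $q$ vanishes on all sets avoiding $a$. There is at most one factor, since two would give (E1). If $a$ is not a factor, then $\psi_a=0$. Evaluating $\psi_a$ on singletons and pairs then gives

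$$D_u(\{a\})=0,\qquad\mu_{aa'}=(b-2)D_u(\{a,a'\})\quad(a'\ne a).\tag{8}$$

If there is no factor, then $D_u$ vanishes on all singletons, so $D_u(A)=(1-|A|)D_u(\emptyset)$. Since $D_u(A_0)=0$, we get $D_u=0$.

Suppose that $a^*$ is a factor. We first show that $D_u(\emptyset)=0$.

- If $m\ge3$, a pair avoiding $a^*$ and its two singletons are roots. By (6), $D_u$ vanishes on these three sets, and hence on $\emptyset$.
- If $m=2$, write $W=\{a^*,a\}$. This set is a root by (R1), so $q$ is a positive multiple of $y_{a^*}-z_{a^*a}$. As (E3) is excluded, $|U|\ge4$. Inserting $u$ into a triangle of idle nodes gives $D_u(\emptyset)=0$.

By (8), it follows that $D_u=\gamma y_{a^*}$ for some $\gamma$. For $a\ne a^*$, (8) gives $\mu_{aa^*}=(b-2)\gamma$, whereas (R1) and (7) give $\mu_{aa^*}=\gamma$. Since $b\ge4$, we get $\gamma=0$.

*Step 4: conclusion.* Now $p$ is a quadratic on $W$. By (R1) and (7),

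$$\lambda_{aa'}=\lambda_{au}+\lambda_{a'u}$$

for all distinct marked $a,a'$ and all idle $u$. Since $\lambda_{au}$ is independent of $u$ for $a\in A_0$, the same holds for every marked $a$. The change of potential with $\varphi_a=\lambda_{au}$ on $W$ and $\varphi=0$ on $U$ makes $\lambda=0$.

Every member of $\mathcal R$ is the marked set of a tight cycle. Hence $p$ vanishes on $\mathcal R$ and is a multiple of $q$. This completes the proof for $b\ge5$.

For $b=4$, the original affine function equals a multiple of $q$ minus $\kappa\binom{y(V)-3}{2}$. The empty solution is tight because (E2) is excluded, so $\kappa=0$. □

**Corollary 3.1.** *Let $2\le m\le\min\{n-3,b-1\}$. Then $q\ge0$ defines a facet of $P_{QS}^{n,b}$ if and only if it defines a facet of the Boolean quadric polytope on $W$ and none of (E1)–(E3) holds.*

**Proof:** Every subset of $W$ is the marked set of a solution. So if $q\ge0$ defines a facet of $P_{QS}^{n,b}$, then $q$ is nonzero and nonnegative, and every quadratic on $W$ vanishing on its roots is a multiple of $q$. The rest is Theorem 3.1. □

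Theorem 3.1 also applies when $b$ is much smaller than $m$. We illustrate this with Padberg's cut and clique inequalities.

**Corollary 3.2.** *(a) Let $n\ge6$, and let $K,L$ be disjoint nonempty sets with $|K|+|L|\le n-3$. The inequality*

$$z(K,L)\le y(L)+z(E(K))+z(E(L))\tag{9}$$

*defines a facet of $P_{QS}^{n,b}$ if $|L|=1$, or if $|K|,|L|\ge2$ and $b\ge5$.*

*(b) Let $2\le|K|\le n-3$, and let $k$ be an integer with $1\le k\le\max\{1,|K|-2\}$. The inequality*

$$k\,y(K)-z(E(K))\le\tbinom{k+1}{2}\tag{10}$$

*defines a facet of $P_{QS}^{n,b}$ if and only if $b\ge\max\{5,k+2\}$.*

**Proof:** The inequalities are $q\ge0$ for $q=\binom{y(K)-y(L)}2$ and $q=\binom{y(K)-k}2$, so they hold on all sets. Let $p$ be a quadratic on $K\cup L$, respectively $K$, vanishing on the roots of size at most $b-1$.

(a) Let $a,a'\in K$ and $t,t'\in L$. The roots $\emptyset$, $\{a\}$, $\{a,t\}$ and $\{a,a',t\}$ give in turn $p_0=0$, $p_a=0$, $p_{at}=-p_t$ and $p_{aa'}=p_t$. Thus all $p_t$ equal one number $\theta$. If $|L|\ge2$, the roots $\{a,a',t,t'\}$ give $p_{tt'}=\theta$. So $p=\theta q$, and Theorem 3.1 applies.

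(b) Let $b\ge k+2$, so that $p$ vanishes on all sets of size $k$ or $k+1$. If $|K|=2$, then $p$ is clearly a multiple of $q$. Otherwise, for $a\in K$, the linear function $p(A\cup\{a\})-p(A)$ vanishes on all $k$-subsets $A$ of $K\setminus\{a\}$. Exchanging one element of $A$ shows that $p_{aa'}$ is independent of $a'$. So all pair coefficients equal one number $\theta$. The linear function $p-\theta q$ vanishes on all sets of size $k$ or $k+1$, and hence is zero. Theorem 3.1 gives a facet exactly when $b\ne4$.

If $b\le k+1$, then $z_{uv}$ vanishes on all tight solutions for idle $u,v$. It is not a multiple of $q$, since it also vanishes at the empty solution, where $q>0$. □

The case $k=1$ of (10) is Theorem 4.5 of Mak and Thomadsen. Their Theorem 4.4 is (9) with $|L|=1$ and $|K|\le n-5$, and we now have it for $|K|\le n-4$.

**Remark 1.** In Theorem 3.1, $P_{QK}^{m,b-1}$ cannot be replaced by $P_{QK}^{m,b}$, as (10) with $k=b-1$ shows. Nor can three idle nodes be replaced by two. Take (9) with $L=\{t\}$ and $|K|=n-3$, and let $u,v$ be the idle nodes. Then $(1-y_t)(y_u-y_v)$ vanishes on all tight solutions. It is not a multiple of $q$, because exchanging $u$ and $v$ changes its sign and preserves $q$.

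**Corollary 3.3.** *Let $n\ge11$, $b\ge5$ and $k=4\lfloor(n-3)/8\rfloor$. Then $P_{QS}^{n,b}$ has at least $2^{k^2/8}-2^k$ facets of the form $y(W)-z(F)\le2$ with $F\subseteq E(W)$.*

**Proof:** Let $H_0$ be a nonbipartite maximal triangle-free graph on $k$ labelled nodes. Replace each node by two nonadjacent twins and each edge by four edges. This gives a graph $H$ on a fixed set $W$ of size $2k\le n-3$. It is triangle-free, connected and nonbipartite, it contains a 4-cycle, and any two nonadjacent nodes have a common neighbour.

Let $F$ be the set of nonadjacent pairs of $H$, and put $q=2-y(W)+z(F)$. Deleting from a set $A$ one node of each pair in $F\cap E(A)$ leaves a clique of $H$, which has at most two nodes. So $q\ge0$ on all sets. The node sets of edges, two-edge paths and 4-cycles of $H$ are roots.

Let $p$ vanish on these roots. For a path $a,t,a'$ in $H$, the identity

$$p(\{a,t,a'\})=p(\{a,t\})+p(\{a',t\})-p(\{t\})+p_{aa'}$$

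gives $p_{aa'}=p(\{t\})$. Taking $a,a'$ to be twins shows that $p(\{t\})=p(\{t'\})$ whenever $t,t'$ have a common neighbour. Any two nodes of $H$ are joined by a walk of even length, so $p$ is constant on singletons.

Subtract a multiple of $q$ to make this constant zero. Then $p_e=0$ on $F$, $p_a=-p_0$ for all $a$, and $p_e=p_0$ on the edges of $H$. A 4-cycle now gives $p_0=0$, so $p=0$. By Theorem 3.1 we have a facet. Different graphs give nonproportional quadratics, and hence different facets.

To count the graphs $H_0$ we use a folklore construction (see Balogh and Petříčková, 2014). Take a matching with $k/4$ edges, and join each of the other $k/2$ nodes to exactly one end of each matching edge. This gives $2^{k^2/8}$ triangle-free graphs, no two of which lie in a common triangle-free graph. Extend each to a maximal one. The bipartite results are complete bipartite, so there are at most $2^k$ of them. □

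We now allow $q$ to involve all nodes. Let $Q$ be the projection of $P_{QS}^{n,b}$ onto the variables $(y,z)$. Its vertices correspond to the subsets of $V$ of size $0,3,4,\dots,b$.

**Theorem 3.2.** *Let $q$ be a quadratic on $V$ such that $q\ge0$ defines a facet of $Q$. Suppose that there are distinct nodes $u,v$ such that every set of four nodes containing $u$ and $v$ lies in a root of size at most $b$. Then $q\ge0$ defines a facet of $P_{QS}^{n,b}$.*

**Proof:** Let $(\lambda,p)$ satisfy (3). Suppose that distinct nodes $s,t,s',t'$ lie in a root of size at most $b$. Take a cycle on this root that visits them consecutively in this order, and exchange $t$ and $s'$. Comparing the two cycles gives

$$\lambda_{st}+\lambda_{s't'}=\lambda_{ss'}+\lambda_{tt'}.$$

Thus the three perfect matchings on any four nodes that include $u$ and $v$ have equal $\lambda$-weight.

Fix a third node $w$. Change the potential by $\varphi_u=(\lambda_{uv}+\lambda_{uw}-\lambda_{vw})/2$ and $\varphi_s=\lambda_{us}-\varphi_u$ for $s\ne u$. Then $\lambda$ vanishes on $\delta(u)$ and on $vw$. The sets $\{u,v,w,s\}$ give $\lambda_{vs}=0$, and the sets $\{u,v,s,t\}$ then give $\lambda_{st}=0$. So $\lambda=0$. Hence $p$ vanishes on the facet of $Q$ and agrees on $Q$ with a multiple of $q$. □

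**Corollary 3.4.** *(a) Let $m=n-3$ and $b\ge5$, and let $q\ge0$ define a facet of $P_{QK}^{m,b-3}$ other than a facet $z_e=0$. Then there is a quadratic $\tilde q$ on $V$ such that $\tilde q\ge0$ defines a facet of $P_{QS}^{n,b}$ and $\tilde q(A\cup U)=q(A)$ for all $A\subseteq W$.*

*(b) (Mak and Thomadsen, Theorem 4.6.) If $n\ge6$ and $b\le n-1$, then $z(\delta(i))\le(b-1)y_i$ defines a facet of $P_{QS}^{n,b}$.*

**Proof:** (a) The map $A\mapsto A\cup U$ identifies $P_{QK}^{m,b-3}$ with the face $Q'$ of $Q$ on which $y(U)=3$. The facet $q=0$ of $Q'$ is a face of $Q$, so it lies in a facet of $Q$ that does not contain $Q'$. Let $\tilde q\ge0$ define that facet. Its restriction to $Q'$ is a positive multiple of $q$, and we scale it to equal $q$.

As in (R1), each pair of marked nodes lies in a root $A$ of $q$ with $|A|\le b-3$. The set $A\cup U$ is a root of $\tilde q$. So Theorem 3.2 applies with any two idle nodes.

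(b) The inequality is $q\ge0$ with $q=y_i(b-y(V))$. Let a quadratic $p$ on $V$ vanish on the tight vertices of $Q$. Its restriction to $V\setminus\{i\}$ vanishes on all sets of size three or four. By the proof of Corollary 3.2(b), this restriction is a multiple of $\binom{y(V\setminus\{i\})-3}{2}$. It also vanishes at $\emptyset$, so it is zero.

Thus $p=y_i\ell$, where $\ell$ is linear on $V\setminus\{i\}$ and vanishes on all its $(b-1)$-subsets. As $b-1\le n-2$, the function $\ell$ is a multiple of $b-1-y(V\setminus\{i\})$, and $p$ is a multiple of $q$. Every set of size $b$ is a root, so Theorem 3.2 applies. □

## 4. Polyhedral results for inequalities with edge terms

Partition $V$ into *classes* $V_1,\dots,V_h$ with $h\ge2$, and put $W_i=W\cap V_i$ and $U_i=U\cap V_i$. Let $d\ne0$ be a semimetric on the classes: it is symmetric and nonnegative, has $d_{ii}=0$, and satisfies the triangle inequality. Give each edge between $V_i$ and $V_j$ the length $d_{ij}$. For a quadratic $g$ on $W$, we consider

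$$\sum_{e\in E}d_ex_e\ge g(y,z).\tag{11}$$

We work under the following assumption.

(S) Every class has at least five nodes, of which at least one is marked and at least three are idle. If some class has only one marked node, then $g(\emptyset)=0$.

A marked node need not occur in $g$.

A *tour* $T$ is a cyclic ordering of a subset $V(T)$ of $W$. Its length $d(T)$ is the sum of the distances between consecutive nodes. A tour on two nodes has twice their distance as its length, and a tour on at most one node has length zero. The tour is *tight* if $d(T)=g(V(T))$.

Inserting an idle node next to a node of its own class changes neither side of (11). We call this *padding*.

**Proposition 4.1.** *Assume (S). Inequality (11) is valid for $P_{QS}^{n,b}$ if and only if $d(T)\ge g(V(T))$ for every tour with at most $b$ nodes.*

**Proof:** Tours on one or two nodes can be padded to triangles, and the other tours are solutions. Conversely, deleting the idle nodes of a solution gives a tour that is no longer and has the same value of $g$. □

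Let $\mathcal T$ be the set of tight tours with at most $b-2$ nodes. Consider two conditions, neither of which involves the idle nodes.

- (C1) Any two marked nodes are consecutive in some tour of $\mathcal T$.
- (C2) Let $d'$ be a symmetric function on pairs of classes, with zero diagonal, and let $g'$ be a quadratic on $W$. Suppose that $d'_{ik}+d'_{kj}=d'_{ij}$ whenever $d_{ik}+d_{kj}=d_{ij}$ (the indices need not be distinct), and that $d'(T)=g'(V(T))$ for all $T\in\mathcal T$. Then $(d',g')$ is a multiple of $(d,g)$.

**Theorem 4.1.** *Let $4\le b\le n$, assume (S), and let (11) be valid for $P_{QS}^{n,b}$. If (C1) and (C2) hold, then (11) defines a facet of $P_{QS}^{n,b}$. If $b\ge m+2$, the two conditions are also necessary.*

**Proof:** Choose $i,j$ with $d_{ij}>0$. A triangle with two nodes in $U_i$ and one in $U_j$ has length $2d_{ij}>0\ge g(\emptyset)$. So (11) is strict on this triangle.

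Assume (C1) and (C2). Taking $d'=0$ in (C2) shows that

$$\text{no nonzero quadratic on }W\text{ vanishes on all the sets }V(T),\ T\in\mathcal T.\tag{12}$$

Let $(\lambda,p)$ satisfy (3).

*Step 1: removing the coefficients $p_{uv}$.* Let $u\in U_i$ and $v\in U_j$ be distinct, and suppose first that $b\ge5$. By (C1), some tour in $\mathcal T$ has at least two nodes and meets both $V_i$ and $V_j$. If it has exactly two nodes, pad it with a node of $U_i\setminus\{u,v\}$. We obtain a tight cycle with at most $b-2$ nodes. It has two different edges, one with an end in $V_i$ and the other with an end in $V_j$. Proposition 2.1(b) gives $p_{uv}=0$.

If $b=4$, then (12) forces every tour on at most two nodes to be tight, so $g=2\sum_{e\in E(W)}d_ez_e$. Validity then forces every triangle of marked nodes to have length zero. Since $d\ne0$, we have $m=h=2$. We can therefore modify $p$ as in Proposition 2.1(c), with $\{a,a'\}=W$. The empty solution will not be used until the end of Step 4.

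*Step 2: all $D_u$ vanish after a change of potential.* Let $a\in W_i$ lie on a tour of $\mathcal T$ with node set $A$, where $|A|\ge2$. By (C1), every marked node lies on such a tour. For distinct $u,v\in U_i$, pad the tour with $v$ next to $a$, and then insert $u$ into $av$. This gives (5).

Apply Proposition 2.2 to each $U_i$, and then change the potential on $W$. We obtain

$$\lambda_{uv}=\lambda_{au}=0\qquad(a\in W_i,\ u,v\in U_i),\tag{13}$$

and $D_u(A)=0$ for all $u\in U_i$ and all the sets $A$ just considered. If the one-node tour on $a\in W_i$ is tight, inserting $u$ into a triangle $avw$ with $v,w\in U_i$ also gives $D_u(\{a\})=0$.

Hence, for $a\in W_i$ and $u\in U_i$, the quadratic $y_aD_u$ vanishes on all sets $V(T)$ with $T\in\mathcal T$. By (12) it is zero, so $D_u$ is a multiple of $1-y_a$. If $|W_i|\ge2$, using two choices of $a$ gives $D_u=0$. Otherwise $g(\emptyset)=0$ and $|U_i|\ge4$ by (S). Inserting $u$ into a triangle in $U_i$ then gives $D_u(\emptyset)=0$, so again $D_u=0$.

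Thus $p$ is a quadratic on $W$, and (4) reduces to

$$\lambda_{su}+\lambda_{ut}=\lambda_{st}\tag{14}$$

whenever inserting the idle node $u$ into the edge $st$ of a tight cycle gives a tight cycle.

*Step 3: $\lambda$ depends only on the classes.* Let $a\in W_i$ and $a'\in W_j$ be distinct, choose $T\in\mathcal T$ in which they are consecutive, and let $u\in U_i$. Insert $u$ into $aa'$, first padding $T$ with another node of $U_i$ if $T$ has only two nodes. By (13) and (14), $\lambda_{ua'}=\lambda_{aa'}$. For $i=j$ this gives $\lambda_{aa'}=0$, so $\lambda$ vanishes inside every class.

Let $i\ne j$ and $v\in U_j$. Padding $T$ with $u$ alone, between $a$ and $a'$, gives a tight cycle with at most $b-1$ nodes. Inserting $v$ into its edge $ua'$ gives $\lambda_{uv}=\lambda_{ua'}$. By symmetry,

$$\lambda_{aa'}=\lambda_{ua'}=\lambda_{av}=\lambda_{uv}$$

for all choices of the four nodes. So $\lambda$ has a constant value $d'_{ij}$ on $(V_i,V_j)$. Put $d'_{ii}=0$.

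*Step 4: applying (C2).* For any $i,j$, equal or not, Steps 2 and 3 provide a tight cycle with at most $b-1$ nodes, exactly one of them idle, and with an edge between $V_i$ and $V_j$. If $d_{ik}+d_{kj}=d_{ij}$, inserting an unused node of $U_k$ into that edge keeps the cycle tight. So (14) gives $d'_{ik}+d'_{kj}=d'_{ij}$.

Every $T\in\mathcal T$ gives a tight cycle with the same marked nodes and the same $d'$-length: pad $T$ if necessary, or use a triangle in $U_1$ if $T$ is empty. Hence $d'(T)=p(V(T))$. By (C2), $(d',p)$ is a multiple of $(d,g)$. For $b\ge5$ this shows that (11) defines a facet.

For $b=4$, the original affine function is a multiple of the slack of (11) minus $\kappa\binom{y(V)-3}{2}$. The empty solution is tight by Step 1, so $\kappa=0$, and again we have a facet.

*Necessity.* Let $b\ge m+2$, so that $\mathcal T$ contains all tight tours. Delete the idle nodes of a tight solution one at a time. No deletion increases the length, and the final tour satisfies the inequality of Proposition 4.1. Hence every deletion preserves the length, and the final tour lies in $\mathcal T$.

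If (C1) fails for $a,a'$, it follows that $x_{aa'}$ vanishes on all tight solutions. It also vanishes on the nontight triangle at the start of the proof, and it is not identically zero. So it is not a multiple of the slack of (11).

Suppose that (C2) fails for $(d',g')$. Each deletion above preserves $d'$-length as well, so $\sum d'_ex_e-g'$ vanishes on all tight solutions. Suppose that this function were $\theta$ times the slack of (11). The empty solution and the triangles with two nodes in $U_i$ and one in $U_j$ would give $d'=\theta d$. Padded tours on at most two nodes would then give $g'=\theta g$, a contradiction. In both cases (11) does not define a facet. □

For two classes the conditions take a simple form. Put $\chi(A)=1$ if $A$ meets both $S$ and $V\setminus S$, and $\chi(A)=0$ otherwise.

**Corollary 4.1.** *Assume (S) for the classes $S$ and $V\setminus S$, and consider*

$$x(\delta(S))\ge2g(y,z).\tag{15}$$

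*(a) Suppose that $g(A)\le\chi(A)$ whenever $|A|\le b$. Suppose also that no nonzero quadratic on $W$ vanishes on all sets $A$ with $|A|\le b-2$ and $g(A)=\chi(A)$. Then (15) defines a facet of $P_{QS}^{n,b}$.*

*(b) If $b\ge m+2$, then (15) defines a facet if and only if $g$ is a vertex of the polyhedron of quadratics $\{f:\ f(A)\le\chi(A)\text{ for all }A\subseteq W\}$.*

**Proof:** Take $d_{12}=1$. A shortest tour on $A$ has length $2\chi(A)$, and any two nodes of $A$ are consecutive in some shortest tour. Every $d'$ in (C2) is a multiple of $d$, so (C2) is equivalent to (12). Moreover, (12) applied to each $z_e$ implies (C1). Both parts now follow from Proposition 4.1 and Theorem 4.1. □

We give two explicit families. The case $|K|=1$ of the first is Theorem 4.3 of Mak and Thomadsen. The second builds a subtour elimination facet from any two Boolean quadric facets that miss the origin, when $n$ and $b$ are large enough.

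**Corollary 4.2.** *(a) Let $\emptyset\ne K\subset S$ and $t\notin S$, with $|S|\ge\max\{5,|K|+3\}$ and $|V\setminus S|\ge5$. If $b\ge5$ or $|K|=1$, then*

$$x(\delta(S))\ge2\big(z(K,\{t\})-z(E(K))\big)$$

*defines a facet of $P_{QS}^{n,b}$.*

*(b) Let $W_1\subset S$ and $W_2\subset V\setminus S$ each have at least two nodes and leave at least three nodes of their side idle. For $i=1,2$, let $c_i\ge2$ and let $q_i$ be a quadratic on $W_i$ with $q_i(\emptyset)=1$. Suppose that $q_i\ge0$ defines a facet of $P_{QK}^{|W_i|,c_i}$ and is valid for $P_{QK}^{|W_i|,b}$. If $c_1+c_2\le b-2$, then*

$$x(\delta(S))\ge2(1-q_1-q_2)$$

*defines a facet of $P_{QS}^{n,b}$.*

**Proof:** We check the hypotheses of Corollary 4.1(a).

(a) Take $W=K\cup\{t\}$. Then $g=y_t\,y(K)-\binom{y(K)}2\le\chi$. Equality holds on $\emptyset$, $\{t\}$, $\{a\}$, $\{a,t\}$ and $\{a,a',t\}$ for $a,a'\in K$. A quadratic vanishing on these sets is zero.

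(b) On sets of size at most $b$, the function $g=1-q_1-q_2$ is at most $1$, and it is at most $0$ if the set misses $W_1$ or $W_2$. Let $\mathcal R_i$ be the roots of $q_i$ of size at most $c_i$. Then $g=\chi$ on $A_1$, $A_2$ and $A_1\cup A_2$ for all $A_i\in\mathcal R_i$. Let $p$ vanish on these sets.

The function $q_1$ is not linear. Otherwise each $y_aq_1$ with $a\in W_1$ would be a multiple of $q_1$ vanishing at $\emptyset$, and hence zero. Then $q_1$ would vanish on all nonempty sets, which is impossible for a nonzero linear function on at least two nodes.

For $A_2\in\mathcal R_2\cup\{\emptyset\}$, the quadratic $A\mapsto p(A\cup A_2)$ on $W_1$ vanishes on $\mathcal R_1$, so it equals $p(A_2)q_1$. Its pair coefficients do not depend on $A_2$, so neither does $p(A_2)$. Since $p$ vanishes on $\mathcal R_2$, all these quadratics are zero.

Now fix $A\subseteq W_1$. The quadratic $B\mapsto p(A\cup B)$ on $W_2$ vanishes on $\mathcal R_2$ and at $\emptyset$. It is a multiple of $q_2$, and $q_2(\emptyset)=1$, so it is zero. Hence $p=0$. □

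For example, take $q_i=\binom{y(W_i)-1}2$ and $c_i=2$ in (b). For $b\ge6$ we obtain the facets

$$x(\delta(S))\ge2\big(y(W_1)+y(W_2)-z(E(W_1))-z(E(W_2))-1\big),$$

which extend (2) from single nodes to node sets.

Finally we lift travelling salesman facets. An inequality $\sum d_{ij}x_{ij}\ge d_0$ on $h$ nodes is *tight triangular* if $d$ is a semimetric and, for each $k$, there are distinct $i,j\ne k$ with $d_{ik}+d_{kj}=d_{ij}$. Every facet of the symmetric travelling salesman polytope can be written in this form by adding degree equations (Naddef and Rinaldi, 1993). Starting from coefficients $\lambda$, one takes $d_{ij}=\lambda_{ij}-\varphi_i-\varphi_j$, where $2\varphi_k$ is the minimum of $\lambda_{ik}+\lambda_{kj}-\lambda_{ij}$ over distinct $i,j\ne k$.

**Corollary 4.3.** *Let $\sum d_{ij}x_{ij}\ge d_0$ be tight triangular and define a facet of the symmetric travelling salesman polytope on $h\ge4$ nodes, other than a facet $x_e=0$. Partition $V$ into $h$ classes of at least five nodes, mark one node in each, and let $b\ge h+2$. Let $\tau(A)$ be the length of a shortest tour on $A\subseteq W$. Then the polyhedron of quadratics $\{f:f\le\tau\}$ has a vertex $g$ with $g(\emptyset)=0$ and $g(W)=d_0$. For every such vertex, (11) defines a facet of $P_{QS}^{n,b}$.*

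**Proof:** The polyhedron contains no line, and $\tau(W)=d_0$. Its face given by $f(\emptyset)=0$ and $f(W)=d_0$ contains the quadratic $d_0|A|(|A|-h+1)/h$. So this face has a vertex.

Let $g$ be any vertex of this face. Condition (S) holds, and (11) is valid by Proposition 4.1. Condition (C1) holds because every pair of marked nodes is consecutive in a tight tour through all of $W$.

Let $(d',g')$ be as in (C2). Then $d'$ is constant on the tours of the travelling salesman facet. The degree equations describe the affine hull of that polytope (Grötschel and Padberg, 1979), so $d'_{ij}=\theta d_{ij}+\varphi_i+\varphi_j$ for $i\ne j$ and suitable $\theta,\varphi$. A triangle equality with middle node $k$ gives $\varphi_k=0$. Hence $d'=\theta d$, and $g'-\theta g$ vanishes wherever $g=\tau$. Since $g$ is a vertex, $g'=\theta g$. Theorem 4.1 applies. □

## 5. Conclusion

We have given general conditions under which facets of the QK polytope and of the travelling salesman polytope yield facets of the QSTS polytope. Facet-defining inequalities without edge terms on at most $\min\{n-3,b-1\}$ nodes are classified in terms of Boolean quadric facets. Under (S), those whose edge part is a cut and which have at most $b-2$ marked nodes are classified by the vertices of an explicit polyhedron.

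These results do not give a complete description of the polytope. They do not cover the remaining class $x_e\le z_e$ of Mak and Thomadsen. We have also not determined which QK facets transfer with unchanged coefficients when roots of size $b$ are needed to span them.
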